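# Exponential lower bounds for entropic relaxations of the ℓ₀ problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Luke smoothed the dual of $\ell_1$ minimization with a Fermi–Dirac entropy of parameter $\varepsilon$. They conjectured that steepest descent with exact line search and dynamic reweighting would then resemble an interior point method. We disprove this for fixed $\varepsilon$ when the constraints reweighted are those closest to being active, a rule that agrees with theirs at $\varepsilon=0$. For $k\ge2$ and small $\beta$ we give a system with $3k$ unknowns and coherence at most $(1+4\beta)/(2k-1)$. On it the method stays far from the $k$-sparse $\ell_1$ minimizer for $e^{c/\beta}$ iterations, for every $\varepsilon>0$ and every sequence of scaling factors. Without smoothing, two iterations suffice.

We then fix the weights and let the smoothing parameter vary within $[\varepsilon,2\varepsilon]$. For systems with $O(\varepsilon^{-4})$ unknowns, following an arc of minimizers inside the unit cube to accuracy $3\varepsilon$ takes $2^{(1+o(1))/\varepsilon}$ steps in the worst case. The lower bound holds with a $1$-sparse solution and any fixed positive bound on the coherence.

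**Key words:** Fermi–Dirac entropy, steepest descent, reweighting, path following, lower bounds, sparsity

**AMS Subject Classification:** 65K10, 90C25, 90C51, 90C60

## 1 Introduction

Suppose that $A\in\mathbb R^{m\times n}$ has full row rank and unit columns $a_1,\dots,a_n$. A standard surrogate for finding the sparsest solution $x^*$ of $Ax=b$ is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \sum_j L_j|x_j|\quad\text{subject to}\quad Ax=b. \tag{1}$$

Its dual maximizes $b^Ty$ subject to $|a_j^Ty|\le L_j$. Borwein and Luke [5] solve the dual by steepest descent with exact line search. After each step they multiply the iterate, and the weights of the active constraints, by a common factor. Their method recovers a $k$-sparse $x^*$ in at most $k$ steps if the mutual coherence satisfies

$$\mu(A)<1/(2k-1). \tag{2}$$

### 1.1 Smoothing and reweighting

That method is the case $\varepsilon=0$ of a family in which the dual constraints are replaced by a Fermi–Dirac entropy. For $\varepsilon>0$ the iterates are strictly feasible. This led to the conjecture [5, Section 1.6] that the corresponding reweighted descent behaves much like an interior point algorithm. We test the conjecture against the characteristic guarantee of such algorithms: halving the duality gap costs $O(\sqrt n)$ steps [12].

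We first keep $\varepsilon$ fixed and let the weights change. The smoothed reweighting rule is not specified in [5]; we reweight the constraints that are closest to being active. Theorem 4.5 gives a system, depending on a small parameter $\beta$, that misses (2) by a factor of at most $1+4\beta$. An interior point method solves it in $O(\sqrt k\ln(k/\beta))$ steps. The smoothed descent needs more than $e^{c/\beta}$ steps, even if $\varepsilon$ and all the scaling factors are chosen with knowledge of $x^*$. A small total rescaling cannot release the iterates from a zigzag, and a larger one excludes $x^*$ permanently.

We next keep the weights fixed and let $\varepsilon$ decrease, as an interior point method would. Theorem 5.3 concerns all methods that follow the path of minimizers by straight primal or dual steps. For arcs in the unit cube and $n=O(\varepsilon^{-4})$, it shows that the worst-case number of steps at accuracy $3\varepsilon$ is $2^{(1+o(1))/\varepsilon}$. The hard systems satisfy (2) with $k=1$, so the nonsmooth method solves them in one step.

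### 1.2 Long paths

Without smoothing or reweighting, dual descent is the adaptive inverse scale space method [6]. The convergence of entropic paths of linear programs is studied in [8, 15], and their algebraic degree in [13].

Exponential lower bounds are known for other paths. Those of [10, 11] count the exact breakpoints of piecewise linear regularization paths. Those for central paths need exponentially many constraints [9], or exponentially many halvings of the barrier parameter [2, 3]. Our path is smooth, and its dimension is polynomial in $1/\varepsilon$. Its oscillations can have constant amplitude, and they all occur within one halving. We know of no earlier analysis of the conjecture and no earlier determination of this worst-case rate.

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$, and $\mu(A)=\max_{i\ne j}|a_i^Ta_j|$. Scalar functions act on vectors entrywise, and $u_+=\max(u,0)$. Throughout,

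$$T=\ln 2/\varepsilon,\qquad\text{so that}\quad e^T=2^{1/\varepsilon}.$$

Constants in $O(\cdot)$ are absolute unless a parameter is said to be fixed. Arithmetic is exact.

## 2 The entropic relaxation and its path

For $|p|\le1$ let

$$\psi(p)=\tfrac12\big[(1+p)\ln(1+p)+(1-p)\ln(1-p)\big],$$

and let $\psi=+\infty$ elsewhere. Its conjugate is $h=\ln\cosh$. On $(-1,1)$ we have $\psi'=\operatorname{artanh}$, $\psi''\ge1$ and $p^2/2\le\psi(p)\le p^2\ln2$.

In this notation the relaxation [5, (1.11)] minimizes $T^{-1}\sum_jh(TL_jx_j)$ subject to $Ax=b$. Its dual [5, (1.13)] minimizes

$$f_L(y)=\frac1T\sum_j\psi(a_j^Ty/L_j)-b^Ty .$$

We have $\nabla f_L(y)=Ax-b$, where

$$x_j=\frac1{TL_j}\operatorname{artanh}(a_j^Ty/L_j) \tag{3}$$

is the *primal estimate* at $y$.

Put $H(Z)=\sum_jh(Z_j)$. For a subspace $V\subset\mathbb R^n$ and $c\in\mathbb R^n$, the *path of $(V,c)$* is

$$Z(t)=\operatorname{argmin}\{H(Z)\mid Z\in tc+V\}.$$

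When $V=\ker A$ and $Ac=b$ we denote it by $X(t)$. For unit weights and smoothing parameter $\ln2/t$, the primal solution is then $x(t)=X(t)/t$. The dual solution satisfies $A^Ty(t)=\tanh X(t)$.

**Lemma 2.1 (path length)** *The path $Z$ is smooth. The function $F(t)=H(Z(t))$ is even and convex, and $|F'|\le\|c\|_1$. If $\|Z\|_\infty\le K$ on $[t_0,t_1]\subset(0,\infty)$, then the length of $Z$ over this interval is at most*
$$\cosh K\,\sqrt{n\ln2\cdot\ln(t_1/t_0)}.$$

*Proof.* The function $H$ is even and coercive, with positive definite Hessian $\operatorname{diag}(\operatorname{sech}^2Z)$. Thus $F$ is even, and $Z$ is smooth by the implicit function theorem. The vector $\tanh Z$ and its derivative are orthogonal to $V$, while $\dot Z-c\in V$. Hence

$$F'=c^T\tanh Z,\qquad F''=\sum_j\dot Z_j^2\operatorname{sech}^2Z_j .$$

Moreover $tF'-F=\sum_j\psi(\tanh Z_j)$ lies in $[0,n\ln2]$ and has derivative $tF''$. So $\int_{t_0}^{t_1}tF''\,dt\le n\ln2$. Since $\|\dot Z\|\le\cosh K\sqrt{F''}$, the Cauchy–Schwarz inequality gives the length bound. ■

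## 3 Algorithms: rescaled descent and continuation

**Algorithm 3.1 (smoothed rescaled descent)**

*Initialization:* Fix $\varepsilon>0$. Set $y^0=0$ and $L^0=(1,\dots,1)$.

*Main iteration:* For $\nu=0,1,2,\dots$ do

- (Exact line search.) Let $y'$ minimize $f_{L^\nu}$ on the ray from $y^\nu$ in the direction $-\nabla f_{L^\nu}(y^\nu)$.
- (Selection.) Put $\rho_j=|a_j^Ty'|/L_j^\nu$. For a tolerance $\eta_\nu\ge0$, let $\mathbb J=\{j\mid\rho_j\ge(1-\eta_\nu)\max_i\rho_i\}$.
- (Rescaling.) Choose any $\gamma_\nu\in(0,1]$. Set $y^{\nu+1}=\gamma_\nu y'$, and obtain $L^{\nu+1}$ by multiplying the weights indexed by $\mathbb J$ by $\gamma_\nu$.

We write $x^\nu$ for the estimate (3) at $(y^\nu,L^\nu)$. For $\varepsilon=0$ and $\eta_\nu=0$, the set $\mathbb J$ is the active set [5, (1.20)]. We do not restrict how $\gamma_\nu$ is chosen.

For continuation we keep unit weights and allow arbitrary search directions.

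**Definition 3.2 (follower)** *A $\theta$-follower with $N$ steps on $I=[t_0,t_1]$ is a continuous curve $(\tilde x(s),t(s))\in\mathbb R^n\times I$, $0\le s\le N$, such that*

- *$t(0)=t_0$, $t(N)=t_1$, and $\|\tilde x(s)-x(t(s))\|_\infty\le\theta$ for all $s$;*
- *on each step $[\nu,\nu+1]$, either all coordinates of $\tilde x$ are monotone, or all coordinates of $t\tilde x$ are monotone.*

The first alternative covers straight primal steps. The second covers straight dual steps, for which $t\tilde x=\operatorname{artanh}(A^T\tilde y)$.

## 4 Slow convergence to sparse solutions

Fix $k\ge2$. In this section $\beta>0$ is smaller than a suitable absolute constant. Put

$$\alpha=1-\beta+\beta^3,\qquad \mu_0=\frac1{2k-1},\qquad v_1=(1,0),\quad v_2=(0,1),\quad v_3=(\alpha,\beta).$$

Write $\mathbb R^{3k-1}$ as the orthogonal sum of this plane and three copies of $\mathbb R^{k-1}$. In the $g$th copy take unit vectors $u_{g1},\dots,u_{gk}$ with pairwise inner products $-1/(k-1)$, so that their sum is zero. Define three groups of $k$ columns, and the data, by

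$$a_{gi}=\sqrt{\mu_0}\,v_g+\sqrt{1-\mu_0\|v_g\|^2}\;u_{gi},\qquad b=\sum_ia_{3i}=k\sqrt{\mu_0}\,v_3. \tag{4}$$

Let $x^*$ be the indicator vector of group 3. Groups 1 and 3 perturb the simplex configuration that shows (2) to be sharp [7].

**Lemma 4.1 (the system)** *The matrix (4) has full row rank, unit columns and $\mu(A)\le(1+4\beta)\mu_0$. The vector $x^*$ is the unique sparsest solution of $Ax=b$, and every solution satisfies*
$$\|x\|_1\ge\|x^*\|_1+k\beta^3\|x-x^*\|_\infty .$$

*Proof.* We have $1-2\beta\le\|v_3\|^2<1$. Inner products between groups have modulus at most $\mu_0$. Those within group $g$ equal $(k\mu_0\|v_g\|^2-1)/(k-1)$, which has modulus at most $(1+4\beta)\mu_0$.

The solutions are the vectors with the constant values $\tau\alpha$, $\tau\beta$, $1-\tau$ on the three groups, for $\tau\in\mathbb R$. In particular the rank is $3k-1$. For $\tau\neq0$ such a vector has at least $2k$ nonzero entries, and its $\ell_1$ norm is at least $k(1+\beta^3|\tau|)$. ■

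### 4.1 Reduction to the plane

If $y$ lies in the plane and the weights are constant on groups, then $\nabla f_L(y)$ lies in the plane. The next set $\mathbb J$ is then a union of groups, so both properties persist. In the variable $w=\sqrt{\mu_0}\,y$, Algorithm 3.1 becomes the same algorithm for

$$\Phi(w)=\psi(w_1/L_1)+\psi(w_2/L_2)+\psi(q/L_3)-Tq,\qquad q=v_3^Tw .$$

With $X_g=L_g^{-1}\operatorname{artanh}(v_g^Tw/L_g)$, the search direction is

$$d=(T-X_3)v_3-(X_1,X_2). \tag{5}$$

The primal estimate equals $X_g/T$ on group $g$. Therefore

$$|X_3|\le\max(|X_1|,|X_2|) \tag{6}$$

implies $\|x-x^*\|_\infty\ge1/2$. Assume from now on that $\eta_\nu\le\beta^3$, and let

$$\mathcal K=\{w\mid w_1>0,\ |w_2|\le w_1/2\}.$$

**Lemma 4.2 (irreversibility)**

*(a) If $L_2=L_3=1$ and $w\in\mathcal K$, then (6) holds at $w$, and the selection rule at $w$ picks group 1 only.*

*(b) If an iterate has $L_2=L_3=1$ and $L_1\le1-3\beta^3$, then (6) holds at this and all later iterates.*

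*Proof.* Note that $|X_g|=L_g^{-1}\operatorname{artanh}\rho_g$. In (a) we have $L_1\le1$, $\rho_2\le\rho_1/2$ and $\rho_3\le(\alpha+\beta/2)\rho_1<(1-\beta^3)\rho_1$. Both claims follow.

In (b) the weights satisfy

$$\alpha L_1+\beta L_2<(1-\beta^3)L_3,\qquad L_1,L_2\le L_3. \tag{7}$$

Under (7), every feasible $w\ne0$ has $\rho_3<(1-\beta^3)\max(\rho_1,\rho_2)$. So (6) holds, group 3 is not selected, and rescaling preserves (7). At $w=0$, inequality (6) is trivial and all weights are scaled alike, which also preserves (7). ■

Call an iteration *early* if it starts with $L_2=L_3=1$ and $L_1>1-3\beta^3$. Weights never increase, so the early iterations form an initial segment. If iteration $\nu$ is early, then only group 1 has been selected before it, and

$$\sum_{i<\nu}\ln(1/\gamma_i)\le4\beta^3. \tag{8}$$

It remains to keep early line searches inside $\mathcal K$. Put $c_0=10^{-4}$.

**Lemma 4.3 (heavy smoothing)** *If $\beta T\le10c_0$, then every early line search ends in $\mathcal K$.*

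*Proof.* Let $p=\tanh(T/2)$. Since $p\ge0.46\min(T,1)$, we have $\beta T\le p/400$. For early weights, write

$$\Phi=\Big[\psi(w_1/L_1)-\tfrac{\alpha T}2w_1\Big]+\Big[\psi(w_2)-\tfrac{\beta T}2w_2\Big]+\Big[\psi(q)-\tfrac T2q\Big].$$

The Fenchel–Young inequality and $\psi''\ge1$ give

$$\Phi\ge-2h(T/2)+\tfrac14w_2^2-\tfrac14(\beta T)^2+\tfrac12(q-p)^2 .$$

Consequently the inequality

$$\Phi\le-2h(T/2)+3\beta Tp \tag{9}$$

implies $\frac14w_2^2+\frac12(q-p)^2\le p^2/100$. This gives $|w_2|\le p/5$ and $|q-p|\le p/5$, hence $w_1\ge p/2$ and $w\in\mathcal K$.

The first search ray contains $p(1,\beta/\alpha)$. There $(1-\beta)p\le q\le p$ and $\psi(w_2)\le2\beta^2p^2\le\beta Tp$. So the first line search ends with

$$\Phi\le2\psi(p)-Tp+2\beta Tp=-2h(T/2)+2\beta Tp .$$

Later line searches do not increase $\Phi$. A rescaling at a point satisfying (9) increases no entropy term, and it increases the linear term by $T(1-\gamma)q\le2Tp\ln(1/\gamma)$. By (8), these increases total at most $8\beta^3Tp\le\beta Tp$. Thus (9) holds after every early line search, by induction. ■

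### 4.2 The zigzag

Planar steepest descent with exact line search alternates between two orthogonal directions; this is the classical zigzag [1]. We show that early rescalings hardly turn these directions.

**Lemma 4.4 (light smoothing)** *If $\beta T>10c_0$, then every early line search with index $\nu\le e^{c_0/(2\beta)}$ ends in $\mathcal K$.*

*Proof.* Write $\sigma=L_1-w_1$ for the slack of the first constraint, and put $\bar\sigma=2e^{-c_0/\beta}$. Let

$$\mathcal D=\{w\mid 0\le w_1<L_1,\ 0\le w_2\le3c_0\}.$$

On $\mathcal D$ we have $0\le q\le1-\beta/2$. Hence $0\le X_3\le\frac12\ln(4/\beta)\le T/2$. Also $0\le X_2\le4c_0\le0.4\beta T$. By (5),

$$d_2\ge\beta T/10\quad\text{on }\mathcal D. \tag{10}$$

We prove by induction that line search $\nu$ ends at a point of $\mathcal D$ with

$$w_1\ge\tfrac12,\qquad w_2\le c_0+2\beta+2\nu\bar\sigma/\beta. \tag{11}$$

In the stated range of $\nu$ the last bound is at most $2c_0$, so this proves the lemma. Assume the claim for all previous line searches.

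**The directions.** Regard a rescaling as the continuous motion $(e^{-s}w,e^{-s}L_1)$ for $0\le s\le\ln(1/\gamma)$. It stays in $\mathcal D$, and

$$\dot X_1=X_1,\qquad|\dot X_2|\le1,\qquad|\dot X_3|=\frac q{1-q^2}\le\frac2\beta .$$

Thus $\dot d$ is $(-X_1,0)$ plus a vector of norm at most $3/\beta$. By (10), the latter vector contributes at most $30/(\beta^2T)$ in modulus to the angular velocity of $d$. The former contributes $X_1d_2/\|d\|^2$. This lies in $[0,11/\beta]$, by (10) and $0\le X_1\le T+\|d\|$.

A line search replaces $d$ by an orthogonal vector, which again lies in the upper half-plane by (10). The initial argument of $d$ is $\phi_0=\arctan(\beta/\alpha)$. Using (8), we conclude that the direction of line search $\nu$ has argument $\phi$ for even $\nu$ and $\phi+\pi/2$ for odd $\nu$, where

$$-120\beta/T\le\phi-\phi_0\le44\beta^2+120\beta/T. \tag{12}$$

Since $1/T=O(\beta)$, we have $\phi=\beta+O(\beta^2)$. In particular $\beta/2\le\tan\phi\le2\beta$.

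**Even steps.** Here $w_1$ increases by less than the initial slack $\sigma\le1$. So $w_2$ increases by at most $2\beta\sigma$, and the step ends in $\mathcal D$. At its end $d$ has argument $\phi+\pi/2$, so $d_1<0$ and $X_1>\alpha T/2$. Therefore $w_1=L_1\tanh(L_1X_1)\ge0.9$.

**Odd steps.** The step starts with $w_1\ge0.8$ and has direction $e=(-\sin\phi,\cos\phi)$. It decreases $w_1$ by at most $2\beta$, because $w_2$ remains below $1$. By convexity $d^Te\ge0$ throughout the step. At any point of the step that lies in $\mathcal D$ and has $w_2\ge c_0$, (5) and (12) therefore give

$$X_1\sin\phi\ \ge\ X_2\cos\phi-(T-X_3)\|v_3\|\sin(\phi_0-\phi)\ \ge\ c_0\cos\phi-120\beta .$$

At such a point $L_1X_1\ge c_0/(2\beta)$, and so $\sigma\le\bar\sigma$.

The slack starts positive and grows by at least $\beta/2$ per unit increase of $w_2$. Up to the point in question, $w_2$ has therefore increased by at most $2\bar\sigma/\beta$. In particular the step cannot reach $w_2=3c_0$, and it ends in $\mathcal D$. Either it ends with $w_2<c_0$, or it increases $w_2$ by at most $2\bar\sigma/\beta$ and ends with $\sigma\le\bar\sigma$. This proves (11) for odd $\nu$.

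**Conclusion.** Rescaling increases neither $w_2$ nor $\sigma$. Each even step therefore starts with $w_2<c_0$ or with $\sigma\le\bar\sigma$. In the first case it ends with $w_2\le c_0+2\beta$. In the second it increases $w_2$ by at most $2\beta\bar\sigma$. This proves (11) for even $\nu$. ■

**Theorem 4.5 (no choice of smoothing and scaling is fast)** *There are absolute constants $c,\beta_0>0$ with the following property. Let $k\ge2$ and $0<\beta\le\beta_0$. Apply Algorithm 3.1 to the system (4), with any fixed $\varepsilon>0$, any factors $\gamma_\nu\in(0,1]$ and any tolerances $\eta_\nu\in[0,\beta^3]$. Then*
$$\|x^\nu-x^*\|_\infty\ge\tfrac12\qquad\text{for all }\nu\le e^{c/\beta}.$$

*Proof.* Take $c=c_0/2$, and note that $x^0=0$. By Lemmas 4.3 and 4.4, every early line search in this range ends in $\mathcal K$. By Lemma 4.2(a), it is followed by a rescaling of group 1 alone, and the new iterate satisfies (6). If the next iteration is not early, then $L_1\le1-3\beta^3$, and Lemma 4.2(b) gives (6) from then on. ■

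**Remark 4.6 (the system is easy)** By Lemma 4.1, a feasible point with duality gap at most $k\beta^3/4$ is within $1/4$ of $x^*$. A logarithmic barrier method started at the analytic center $y=0$ reaches this gap in $O(\sqrt k\ln(k/\beta))$ steps [12].

The relaxation itself is accurate for small $\varepsilon$. With unit weights its objective differs from $\|x\|_1$ by at most $n\varepsilon$, so its minimizer is within $3\varepsilon/\beta^3$ of $x^*$.

Finally, descent with $\varepsilon=0$ and $\gamma_\nu=1$ visits $w=(1,\beta/\alpha)$ and then $w=(1,1-\beta^2)$. There it stops with multiplier $x^*$. ■

## 5 The cost of following the path

We first make a path evaluate a feedforward network of units $u\mapsto u_+$. Realizing such units by optimization problems is familiar [4], as is suppressing feedback by geometrically decreasing energies [16]. Here the decrease comes from the tails of $h''$: a coordinate of size $K$ has curvature of order $e^{-2K}$.

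Let $W\in\mathbb R^{Q\times Q}$ be strictly lower triangular, let $\kappa\in\mathbb R^Q$, and let $K_1,\dots,K_Q\ge1$. Given $z\in\mathbb R^Q$ and a time $\tau$, put $u=Wz+\tau\kappa$. Call $z$ *admissible at $\tau$* if

$$|z_q-K_q-(u_q)_+|\le1\quad\text{for all }q .$$

**Lemma 5.1 (simulation)** *Let $\omega=\max_q\sum_p|W_{pq}|$. Suppose that*

*(i) $\sum_p|W_{pq}|e^{-2K_p}\le e^{-2K_q}/8$ for all $q$;*

*(ii) if $z$ is admissible at $\tau\in[\tau_0,\tau_1]$, then all entries of $z$ and $z-u$ are at most $\tau_0$;*

*(iii) $\tau_0\ge\max_qK_q+1+\frac12\ln(8+4\omega)$.*

*Let $D=\lceil2Q\tau_0\rceil$. There is a pair $(V,c)$ in $\mathbb R^{2Q+D}$, with $\|c\|_1\le D+2\|\kappa\|_1$, whose path has the following property. For every $\tau\in[\tau_0,\tau_1]$ we have $\|Z(\tau)\|_\infty\le\tau$, and the first $Q$ coordinates of $Z(\tau)$ are admissible at $\tau$.*

*Proof.* Put $\delta_q=2e^{-2K_q}$. Let $\tau c+V$ be the set of vectors

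$$(z,\ z-u,\ \pi,\dots,\pi),\qquad \pi=\tau-\frac1D\sum_q\big[(1-\delta_q)z_q+(z_q-u_q)\big],$$

where $z\in\mathbb R^Q$ and $\pi$ is repeated $D$ times. Taking $z=0$ and $\tau=1$ gives $c$ and its norm bound.

Write $\sigma(\xi)=1-\tanh\xi=2/(1+e^{2\xi})$ and $g_q=2-\delta_q-\sum_pW_{pq}$. Differentiating $H$ with respect to $z_q$ gives the optimality conditions

$$\sigma(z_q)+\sigma(z_q-u_q)=\delta_q+\sum_pW_{pq}\sigma_p+g_q\sigma_*, \tag{13}$$

where $\sigma_p=\sigma(z_p-u_p)$ and $\sigma_*=\sigma(\pi)$.

For the moment, regard $\sigma_p$ and $\sigma_*$ as free parameters in the box

$$0\le\sigma_p\le2\delta_p,\qquad0\le\sigma_*\le\min_q\delta_q/(8+4\omega).$$

By (i) and $|g_q|\le2+\omega$, the right side of (13) lies in $[\delta_q/2,3\delta_q/2]$. The left side decreases strictly from $4$ to $0$ in $z_q$, and $u_q$ depends only on earlier coordinates. So (13) determines $z_1,z_2,\dots$ successively, as continuous functions of the parameters.

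Let $\xi=\min(z_q,z_q-u_q)=z_q-(u_q)_+$. Then $\delta_q/4\le\sigma(\xi)\le3\delta_q/2$. Since $K_q\ge1$, this gives $\frac12e^{2K_q}\le e^{2\xi}\le4e^{2K_q}$. Thus $z$ is admissible and $\xi\ge0$. By (ii) and the choice of $D$, we have $\tau-1\le\pi\le\tau$.

It follows from (13) and (iii) that the values $\sigma(z_p-u_p)$ and $\sigma(\pi)$ lie in the box again. Brouwer's theorem gives a fixed point. The corresponding vector satisfies the optimality conditions, so it is $Z(\tau)$, and its entries lie in $[0,\tau]$. ■

The next lemma shows that sparsity and incoherence do not simplify entropic paths.

**Lemma 5.2 (incoherent embedding)** *Let $Z$ be the path of a pair $(V,c)$ in $\mathbb R^{n_0}$. Let $\tau_1\ge1$, let $P\ge4$ be an integer, and put*
$$\lambda=P(P+1)\max(1,\|c\|_1),\qquad S=\lceil8\lambda P^2\tau_1\rceil .$$
*There is a matrix $A$ of full row rank with $1+S+(P+1)n_0$ unit columns and $\mu(A)\le1/P$, and a vector $b$ equal to $\lambda$ times one column, with the following property. For a continuous, strictly increasing function $t(\tau)\in[\tau,\tau+1]$ on $[0,\tau_1]$, the vector $X(t(\tau))$ consists of $P+1$ copies of $Z(\tau)$ and further entries in $[0,1]$.*

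*Proof.* **The columns.** Let $\Pi$ be the orthogonal projector onto $V$, and let $\Delta=\operatorname{diag}(1+\Pi_{jj}/P)$. Let $E$ be the orthogonal projector onto the constant vectors in $\mathbb R^{P+1}$. The matrix

$$(I-E)\otimes\Delta+E\otimes(I-\Pi)$$

is positive semidefinite with unit diagonal. Its other entries are $-\Pi_{jj}/P$ or $-\Pi_{jl}/(P+1)$, and its kernel is $\{(v,\dots,v)\mid v\in V\}$. Choose vectors $g_{ij}$ with this Gram matrix. Their combination $g=\sum_{i,j}c_jg_{ij}$ satisfies $\|g\|\le\lambda/P$.

In an orthogonal space take unit vectors $s_1,\dots,s_S$ with pairwise inner products $1/(2P^2)$. They are linearly independent, and their sum $\bar s$ satisfies

$$\|\bar s\|^2\ge\frac{S^2}{2P^2},\qquad\frac{(s_i^T\bar s)^2}{\|\bar s\|^2}\le\frac1S+\frac1{2P^2}\le\frac1{P^2}.$$

Choose $\zeta>0$ so that $a_0=(g+\zeta\bar s)/\lambda$ is a unit vector. Then $\zeta\le\lambda/\|\bar s\|\le\sqrt2\lambda P/S$. Let $A$ have the columns $a_0$, $s_i$ and $g_{ij}$, written in an orthonormal basis of their span, and let $b=\lambda a_0$. The estimates above give $\mu(A)\le1/P$.

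**The path.** In a solution of $AX=tb$, write the coefficient of $a_0$ as $\lambda(t-\tau)$. Each $s_i$ then has coefficient $\zeta\tau$. The coefficients of the $g_{ij}$ are $P+1$ copies of an arbitrary element of $\tau c+V$. Minimizing $H$ therefore amounts to minimizing over $\tau$ the convex function

$$h(\lambda(t-\tau))+Sh(\zeta\tau)+(P+1)F(\tau).$$

Its optimality condition is

$$\lambda\tanh(\lambda(t-\tau))=G(\tau),\qquad G(\tau)=S\zeta\tanh(\zeta\tau)+(P+1)F'(\tau).$$

By Lemma 2.1, $G$ is continuous and nondecreasing. On $[0,\tau_1]$ it satisfies $0\le G\le S\zeta^2\tau_1+\lambda/P\le\lambda/2$. Put $t(\tau)=\tau+\lambda^{-1}\operatorname{artanh}(G(\tau)/\lambda)$. Since $\operatorname{artanh}\frac12<1$ and $\zeta\tau_1\le1$, all the claims follow. ■

**Theorem 5.3 (the worst-case rate)** *Let all weights equal $1$.*

*(a) If $\|x(t)\|_\infty\le1$ on a closed interval $I\subset[T/2,T]$, then there is a $3\varepsilon$-follower on $I$ with at most $1+\sqrt n\,2^{1/\varepsilon}$ straight dual steps.*

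*(b) There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\theta\le1/30$ and $0<\mu\le1/4$. There is a system with $n\le C(\mu\varepsilon)^{-4}$ unit columns, $\mu(A)\le\mu$ and a $1$-sparse solution, and a closed interval $I\subset[T/2,T]$ on which $\|x(t)\|_\infty\le1$, such that every $\theta$-follower on $I$ has at least*
$$2^{\,(1-28\theta-C/\ln(1/\varepsilon))/\varepsilon}$$
*steps.*

*Proof.* **Upper bound.** By Lemma 2.1 with $K=T$, the length of $X$ on $I$ is at most $\sqrt n\,2^{1/\varepsilon}$. Cut $I$ into at most $1+\sqrt n\,2^{1/\varepsilon}$ pieces on which this length is at most $1$, and interpolate $y(t)$ linearly on each. Then $\operatorname{artanh}(a_j^T\tilde y)$ stays between the endpoint values of $X_j$, hence within $1$ of $X_j(t)$. The primal error is at most $2/T<3\varepsilon$.

**The network.** For (b) we compose sawtooth functions, as in Telgarsky [14]. Let $M$ be the least even integer with $M^4\ge8T$, and put

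$$R=4\theta T+M^3,\qquad\tau_0=\frac T{1+3/M},\qquad\tau_1=\Big(1+\frac1M\Big)\Big(1+\frac1R\Big)\tau_0,$$

$$r=\Big\lfloor\frac{\tau_0-7R-1}{\ln(5M)}\Big\rfloor,\qquad K_i=2R+1+i\ln(5M).$$

For large $T$ we have $2\le r\le T$ and $K_r+5R\le\tau_0$.

Let $\chi_0=\chi_M=1$ and $\chi_l=2(-1)^l$ for $0<l<M$. Then $\sum_l\chi_l=0$ and $\sum_l|\chi_l|=2M$. The function

$$\Lambda(s)=\sum_{l=0}^M\chi_l(Ms-l)_+$$

takes values in $[0,1]$. For $0\le l\le M$, the value $\Lambda(l/M)$ is $0$ for even $l$ and $1$ for odd $l$.

The network has a unit $z_0$ with level $K_0$ and input $0$. For $1\le i\le r$ and $0\le l\le M$ it has a unit $z_{il}$ with level $K_i$ and input

$$u_{il}=U_{i-1}-\frac lMz_0,\qquad\text{where}\quad U_0=\frac{2RM}{\tau_0}\tau-Mz_0,\quad U_i=M\sum_l\chi_lz_{il}.$$

Let $z$ be admissible at $\tau\in[\tau_0,\tau_1]$, and put $s_i=U_i/z_0$. Since $2R\le z_0\le2R+2$, we have $-1\le s_0\le2$. Moreover $s_0\le0$ at $\tau_0$ and $s_0\ge1$ at $\tau_1$. For $i\ge1$ the levels cancel in $U_i$, and so

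$$|s_i-\Lambda(s_{i-1})|\le2M^2/z_0\le1/M. \tag{14}$$

**The hypotheses of Lemma 5.1.** The quantity $e^{-2K_i}$ decreases by the factor $25M^2$ per layer. Condition (i), for the units $z_{il}$ and $z_0$ respectively, thus follows from

$$\frac{2M(M+1)}{25M^2}\le\frac18,\qquad\frac{(M+1)^2}{25M^2}+(M+1)\sum_{i\ge2}(25M^2)^{-i}\le\frac18 .$$

All $s_i$ lie in $[-1,2]$, so $|u_{il}|\le2z_0\le4R+4$. The entries of $z$ and $z-u$ are therefore at most $K_r+4R+5\le\tau_0$, which is (ii). Finally $\omega\le(M+1)(2M+r)$ and $R\ge T^{3/4}$, which gives (iii) for large $T$.

Apply Lemma 5.1, and then Lemma 5.2 with $P=\lceil1/\mu\rceil$. We have $Q=O(T^{5/4})$, while $D$ and $\|c\|_1$ are $O(T^{9/4})$. Hence $n=O(\mu^{-4}T^{13/4})$.

Let $I=[t(\tau_0),t(\tau_1)]$. Since $\tau_1+1\le T$, we have $I\subset[\tau_0,T]\subset[T/2,T]$. Also $\|X(t(\tau))\|_\infty\le\tau\le t(\tau)$, so $\|x(t)\|_\infty\le1$ on $I$.

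**Oscillation.** Along the path each $s_i$ is a continuous function of $\tau$. Call an interval a *sweep* of $s_i$ if $s_i\le1/M$ at one endpoint and $s_i\ge1-1/M$ at the other. The whole interval $[\tau_0,\tau_1]$ is a sweep of $s_0$.

During a sweep, $s_{i-1}$ takes the values $1/M,\dots,(M-1)/M$ at a monotone sequence of times. By (14), consecutive times in this sequence bound $M-2$ sweeps of $s_i$. So $s_{r-1}$ has $N=(M-2)^{r-1}$ sweeps with disjoint interiors. There are thus $N+1$ increasing times at which $s_{r-1}$ is alternately at most $1/M$ and at least $1-1/M$.

Let $X_j$ be a copy of $z_{r0}$, whose input is $z_0s_{r-1}$. By admissibility, at these times $X_j$ is alternately at most $K_r+R/2$ and at least $K_r+3R/2$.

**Counting steps.** Mark the first moment at which a $\theta$-follower reaches each of these $N+1$ times. Since $T\theta\le R/4$, the marked values of $t\tilde x_j$ are alternately at most $K_r+3R/4$ and at least $K_r+5R/4$. The marked values of $\tilde x_j$ also go alternately down and up, because $t\in[\tau_0,T]$ and

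$$\frac{K_r+3R/4}{\tau_0}\le\frac{K_r+3R/4+3T/M}{T}<\frac{K_r+5R/4}T .$$

Here we used $R\ge M^3\ge8T/M$. No step can therefore contain three marked moments, and there are more than $N/2$ steps. Finally,

$$\ln N\ge\big(\tau_0-7R-1-2\ln(5M)\big)\frac{\ln(M-2)}{\ln(5M)}\ge T\big(1-28\theta-O(1/\ln T)\big).$$

Since $e^T=2^{1/\varepsilon}$, this proves (b). ■

For fixed $\mu$ and $\theta=3\varepsilon$, the two parts match at $2^{(1+o(1))/\varepsilon}$. The accuracy $\theta$ is measured on the scale of the arc being followed. The nonzero entry $\lambda$ of the sparse solution is larger, though polynomial in $1/(\mu\varepsilon)$.

**Remark 5.4 (the weights must be restricted)** Let $y$ minimize the barrier function $-\frac1{2t}\sum_j\ln(1-p_j^2)-b^Ty$, where $p=A^Ty$. If $p_j\ne0$, then $L\mapsto L^{-1}\operatorname{artanh}(|p_j|/L)$ decreases on $(|p_j|,1]$ from $+\infty$ to $\operatorname{artanh}|p_j|$. It therefore equals $|p_j|/(1-p_j^2)$ at some $L_j\le1$. If $p_j=0$, take $L_j=1$.

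With these weights, $y$ minimizes the entropic dual with $T=t$. Thus unrestricted individual reweighting can reproduce the logarithmic central path, and Theorem 5.3(b) cannot extend to it. ■

## 6 Comments and Conclusion

Keeping the iterates strictly feasible does not by itself give the complexity of an interior point method. Under the Fermi–Dirac entropy with unit weights, a primal coordinate of size one corresponds to a dual slack of order $4^{-1/\varepsilon}$. Under the logarithmic barrier that slack has order $\varepsilon$. The small slack limits the steps in Theorem 4.5 and separates the layers in Theorem 5.3.

Theorem 4.5 covers every fixed $\varepsilon>0$ and all scaling factors, but only selection tolerances up to $\beta^3$. Its systems lie just outside (2), and its constants have not been optimized. Theorem 5.3 holds under (2), but it assumes fixed weights and concerns closeness to the path, not closeness in objective value.

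We leave open whether a wide selection tolerance, or a joint schedule for $\varepsilon$ and the weights, gives a polynomial steepest descent method. We also do not know whether suitable scaling factors make Algorithm 3.1 polynomial under (2).
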